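\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\overline{\Phi}}
\newcommand{\vp}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the number of distinct weights needed to maximize the tail of a normalized sum of $n$ Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $q$, weights with at most $q$ distinct nonzero values are shown not to maximize the tail of a normalized sum of $n$ Rademacher random variables, for most thresholds $x$ with $1\ll n-x^2\ll n$. At certain thresholds the maximal tail is found exactly, and the number of values required can be of order $\log n$. When the number of summands is unrestricted, Edelman's equal-weights conjecture is disproved on three explicit intervals, and five cases left open by Pinelis are decided.

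\medskip\noindent
\textbf{AMS subject classifications:} Primary 60E15; secondary 60G50, 05D05.

\noindent
\textbf{Keywords:} probability inequalities, tail probabilities, Rademacher random variables, extremal set systems, continued fractions.
\end{abstract}

Throughout, $\vp_1,\vp_2,\dots$ are independent Rademacher random variables (r.v.'s), that is, symmetric random signs. Write $S_m:=\vp_1+\dots+\vp_m$ and $a\cdot\vp:=a_1\vp_1+\dots+a_n\vp_n$ for $a\in\R^n$, and let $\|a\|$ be the Euclidean norm. For $x>0$, the maximal tails
\[
M_n(x):=\max\{\P(a\cdot\vp\ge x)\colon a\in\R^n,\ \|a\|=1\},\qquad M(x):=\sup_nM_n(x)
\]
are to be compared with their equal-weight counterparts
\[
M^=_n(x):=\max_{m\le n}\P(S_m\ge x\sqrt m),\qquad M^=(x):=\sup_nM^=_n(x).
\]

Let $\G$ denote the standard normal tail function. The ratio $M(x)/\G(x)$ is at most $3.178\dots$ \cite{BD} and tends to $1$ as $x\to\infty$ \cite{pin-asymp}. A conjecture attributed to Edelman asserted that $M=M^=$. This is true on $(0,\sqrt2\,]$, by the theorem of Keller and Klein \cite{KK}. However, Zhubr \cite{zhubr} disproved the finite-dimensional version $M_n=M_n^=$, and Pinelis \cite{pin} disproved the conjecture itself. (Our account of \cite{zhubr} follows \cite{pin}.) Their examples belong to the series
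\begin{equation}\label{eq:series}
a^{(n)}:=\frac1{x_n}\Big(\underbrace{1-\tfrac2n,\dots,1-\tfrac2n}_n,1\Big),\qquad x_n:=\sqrt{n-3+4/n},\qquad n\ge8,
\end{equation}
for which $\P(a^{(n)}\cdot\vp\ge x_n)=(n+1)/2^{n+1}$. According to \cite{pin}, this probability exceeds $M^=(x_n)$ for $n=8,9,10$ (by a computer calculation) and does not for $n\ge16$; the cases $n=11,\dots,15$ were left open.

The vectors \eqref{eq:series} take two values, and it is asked in \cite{pin} whether two nonzero values, or some other fixed number $q$ of them, always suffice for $M(x)$. Our main purpose is to show that for $M_n(x)$ no $q$ suffices. Let $M_{n,q}(x)$ be the maximum of $\P(a\cdot\vp\ge x)$ over the unit vectors $a\in\R^n$ with at most $q$ distinct nonzero values, so that $M_{n,1}=M_n^=$, and let
\[
q_n(x):=\min\{q\in\N\colon M_{n,q}(x)=M_n(x)\}.
\]
The examples \eqref{eq:series} show that $q_n(x)$ can exceed $1$.

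The reason why $q_n(x)$ is unbounded is best seen geometrically. Let $[n]:=\{1,\dots,n\}$. For $F\subseteq[n]$ and $w\in\R^n$, let $\one_F$ be the indicator vector of $F$, $\one:=\one_{[n]}$, $w(F):=\sum_{i\in F}w_i$, and
\[
\cB(w,y):=\{F\subseteq[n]\colon\|\one_F-w\|^2\le y\}.
\]
If $x=\sqrt{n-4y}>0$ and $a=\one-2w$, then
\begin{equation}\label{eq:ball}
F\in\cB(w,y)\iff a\cdot(\one-2\,\one_F)\ge\tfrac12(x^2+\|a\|^2).
\end{equation}
Hence $|\cB(w,y)|\le2^n\P(a\cdot\vp\ge x\|a\|)$, with equality if $\|a\|=x$, and $\cB(w,y)$ is empty if $a=0$. It follows that
\[
2^nM_n(x)=\max_w|\cB(w,y)|,
\]
the largest number of vertices of the unit cube in a ball of radius $\sqrt y$. Equal weights correspond to the family of all sets of size at most some $k$. When $k\ll n$, adding the whole next layer increases $y$ by about $1$. On the other hand, moving $j$ coordinates of the center by $1/(2j)$ costs only about $1/(4j)$, and it captures the sets of the next layer that contain these $j$ indices. So even a small surplus in $y$ can be used. What is left of it can be used again on a smaller scale, and each scale should contribute new values of the weights. This leads to the following result.

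\begin{theorem}\label{th:most}
For any $q\in\N$ and $\eta>0$ there exist $\delta>0$ and $\kappa>0$ such that, whenever $1/\delta\le Y\le\delta n$, the inequality
\[
M_n(x)\ge\big(1+(y/n)^\kappa\big)M_{n,q}(x),\qquad x=\sqrt{n-4y},
\]
holds for all $y\in[Y,Y+1]$ outside a set of Lebesgue measure at most $\eta$.
\end{theorem}

Take here $\eta=\frac12$ and all integers $Y\in[\delta n/2,\delta n]$. One sees that for each $q$ there is $\gamma_q>0$ such that, for all large $n$, the inequality $M_n(x)\ge(1+\gamma_q)M_{n,q}(x)$ holds on a proportion at least $\gamma_q$ of the whole range $0<x<\sqrt n$.

At suitable thresholds the successive scales can be followed exactly. Square brackets below denote ordinary continued fractions, so that
\[
[b_1;1,b_2,\dots,1,b_d]=b_1+\frac{c'}{1+c'},\quad\text{where}\quad c'=[b_2;1,b_3,\dots,1,b_d].
\]

\begin{theorem}\label{th:exact}
There is an absolute constant $C_*$ with the following property. Let $d\in\N$, let $b_1,\dots,b_d\ge4$ be integers with $b_1\ge C_*d$, and let
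\[
c^-:=[b_1;1,b_2,\dots,1,b_d]\le c<c^+:=[b_1;1,b_2,\dots,1,b_d+1].
\]
If $n\ge\big(b_1/(c^+-c)\big)^{C_*}$ and $x=\sqrt{n-4d+4/c}$, then $q_n(x)=2d$ and
\begin{equation}\label{eq:exact}
2^nM_n(x)=\sum_{k=0}^{d-1}\binom nk+\sum_{j=1}^d\left[\binom{n-u_{j-1}}{d-j+1}-\binom{n-u_j+1}{d-j+1}\right],
\end{equation}
where $u_0:=0$ and $u_j:=b_1+\dots+b_j+j$. In particular, for some absolute constant $\gamma>0$ and all $n$,
\begin{equation}\label{eq:log}
\max_{x>0}q_n(x)\ge\gamma\log n.
\end{equation}
\end{theorem}

These two theorems concern $M_n$. For $M$ itself we have the following extension of \cite[Proposition~1]{pin}, which is the case $x^2=37/5$. Its proof needs no computer.

\begin{proposition}\label{prop:free}
One has $M(x)>M^=(x)$ whenever $x>0$ and
\[
x^2\in\big(\tfrac{81}{11},\tfrac{37}5\big]\cup\big(\tfrac{25}3,\tfrac{92}{11}\big]\cup\big(\tfrac{289}{31},\tfrac{28}3\big].
\]
The inequality $\P(a^{(n)}\cdot\vp\ge x_n)>M^=(x_n)$ holds for $n=10,11,12$ and fails for $n=13,14,15$.
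\end{proposition}

Together with \cite{pin}, this shows that the pair $(a^{(n)},x_n)$ in \eqref{eq:series} disproves Edelman's conjecture exactly when $8\le n\le12$.

\bigskip

The proof of Theorem~\ref{th:most} uses two classical inequalities. The first is the Kolmogorov--Rogozin inequality \cite{rogozin}: if $Q(X):=\sup_t\P(t\le X\le t+\frac12)$ and $X_1,\dots,X_n$ are independent, then
\begin{equation}\label{eq:KR}
Q(X_1+\dots+X_n)\le C\Big(\sum_i\big(1-Q(X_i)\big)\Big)^{-1/2}.
\end{equation}
Here and below, $C$ stands for positive absolute constants. The second is a case of Hoeffding's comparison of sampling with and without replacement \cite[Theorem~4]{hoeffding}: if $F$ is a uniformly random $k$-subset of $[m]$, $\zeta\in\R^m$, and $h\in\R$, then
\begin{equation}\label{eq:H}
\E e^{h\zeta(F)}\le\Big(\frac1m\sum_ie^{h\zeta_i}\Big)^k.
\end{equation}

Given $y\in(0,n/4)$ and $x=\sqrt{n-4y}$, define $p\in(0,\frac12)$ and $\beta$ by
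\[
y=np(1-p),\qquad\beta:=1-2p=x/\sqrt n.
\]
We first show that a vector which does as well as equal weights is close to them. As in \cite{pin-asymp}, the tool is the Esscher tilt.

\begin{lemma}\label{lem:local}
There are absolute constants $p_0,C_0>0$ such that, if $1/n\le p\le p_0$, $a\in[0,\infty)^n$, $\|a\|=x$, and $\P(a\cdot\vp\ge x^2)\ge M_n^=(x)$, then $w:=(\one-a)/2$ satisfies
\begin{equation}\label{eq:local}
\beta\sum_i(w_i-p)=\|w-p\one\|^2\le C_0.
\end{equation}
\end{lemma}

\begin{proof}
Since $a-\beta\one=-2(w-p\one)$, the equality in \eqref{eq:local} restates $\|a\|^2=n\beta^2$. Define $\lambda$ by $\tanh\lambda\beta=\beta$. Then $e^{-2\lambda\beta}=p/(1-p)$, so that $\lambda$ is of order $\log(1/p)$. Let
\[
D(t):=\log\cosh\lambda\beta-\log\cosh\lambda t+\tfrac\lambda2(t^2-\beta^2).
\]
One has $D(\beta)=D'(\beta)=0$ and $D'(t)=\lambda(t-\tanh\lambda t)\le0$ on $[0,\beta]$. If $p_0$ is small, then also $\beta\ge0.9$ and $D''\ge\lambda/2$ on $[\frac12,\infty)$. Hence $D(t)\ge\lambda(t-\beta)^2/25$ for all $t\ge0$.

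Let $\tilde\P$ be the probability measure with density proportional to $e^{\lambda a\cdot\vp}$. The $\vp_i$ remain independent under $\tilde\P$, and
\[
\P(a\cdot\vp\ge x^2)=HR\exp\Big\{-\sum_iD(a_i)\Big\},
\]
where
\begin{gather*}
H:=e^{-\lambda x^2}\cosh^n\lambda\beta=2^{-n}p^{-np}(1-p)^{-n(1-p)},\\
R:=\tilde\E\big[e^{-\lambda(a\cdot\vp-x^2)};\ a\cdot\vp\ge x^2\big]\le1.
\end{gather*}
By Stirling's formula, $M_n^=(x)\ge2^{-n}\binom n{\lfloor np\rfloor}\ge pH/(C\sqrt{np})$. Therefore
\begin{equation}\label{eq:boot}
\exp\{\lambda\|a-\beta\one\|^2/25\}\le CR\sqrt{np}/p.
\end{equation}
As $R\le1$, this gives $\lambda\|a-\beta\one\|^2\le C\log n$. The number of $i$ with $|a_i-\beta|>1/\lambda$ is thus at most $C\log^2n$, which is less than $n/2$ because $n\ge1/p_0$. For every other $i$ one has $a_i\ge\frac12$ and
\[
\tilde\P(\vp_i=-1)=1/(1+e^{2\lambda a_i})\in[e^{-2}p,\tfrac12].
\]
By \eqref{eq:KR}, applied under $\tilde\P$, we get $R\le C(np)^{-1/2}\sum_{j\ge0}e^{-\lambda j/2}$. Now \eqref{eq:boot} yields $\lambda\|a-\beta\one\|^2\le25\log(C/p)$, which proves the lemma.
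\end{proof}

The next lemma says that, for most $y$, a center which skips a scale can be improved.

\begin{lemma}\label{lem:gap}
For any $\theta\in(0,1]$ and $\eta>0$ there exist $\theta'\in(0,\theta)$ and $\kappa,\delta>0$ with the following property. Whenever $1/\delta\le Y\le\delta n$, there is a set $E$ of measure at most $\eta$ such that
\[
2^nM_n(x)\ge(1+p^\kappa)\,|\cB(w,y)|
\]
for all $y\in[Y,Y+1]\setminus E$ and all $w$ satisfying \eqref{eq:local} for which no $|w_i-p|$ lies in $(\theta',\theta]$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ will depend only on $\theta$. The number $\delta$ is chosen last, so that $p$ is as small, and $np$ as large, as needed.

Let $I:=\{i\colon|w_i-p|>\theta\}$ and $m:=n-|I|$. Then $|I|\le C_0/\theta^2$, and we may assume that $I$ is an initial segment of $[n]$. Let $\bar w$ be obtained from $w$ by replacing the coordinates outside $I$ by their mean $p'$. By \eqref{eq:local}, $p'=p+O(1/n)$. Say that $F$ has \emph{type} $(G,k)$ if $F\cap I=G$ and $|F\setminus I|=k$. For such $F$,
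\begin{equation}\label{eq:type}
\|\one_F-\bar w\|^2=\sum_{i\in I}(\one_G-w)_i^2+mp'^2+(1-2p')k.
\end{equation}
The sum over $I$ is $O(1)$, and $y-mp'^2=np(1-2p)+O(1)$. Hence, for any $\sigma\in(0,1]$, the family
\[
\cA:=\cB(\bar w,y+\sigma)
\]
consists of all sets of the types $(G,k)$ with $G\subseteq I$ and $k\le k_G$, for certain integers $k_G=np+O(1)$. As $y$ runs through $[Y,Y+1]$, the number $np$ varies by at most $2$. So $\cA$ belongs to a list of at most $L=L(\theta)$ nonempty families, and this list depends only on $n$, $Y$, and $\theta$.

Now fix
\[
\sigma:=\min\Big(\frac12,\frac\eta{2L}\Big),\quad j:=\lceil1/\sigma\rceil,\quad\Lambda:=\frac{2j+4}\sigma,\quad\theta':=\min\Big(\frac\theta2,\frac1{4\Lambda}\Big).
\]
For each family on the list, take the squared radius of the smallest ball containing its indicator vectors. Let $E$ be the set of points at distance at most $\sigma$ from one of these numbers; its measure is at most $\eta$. Put
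\[
N:=\sum_{G\subseteq I}\binom m{k_G+1}.
\]

We claim that
\begin{equation}\label{eq:loss}
|\cB(w,y)\setminus\cA|\le p^{j+1}N.
\end{equation}
The vector $\zeta:=w-\bar w$ vanishes on $I$, has zero sum, and satisfies $\|\zeta\|^2\le C_0$ and $\max_i|\zeta_i|\le2\theta'$. Moreover,
\[
\|\one_F-w\|^2=\|\one_F-\bar w\|^2-2\zeta(F)+\|\zeta\|^2.
\]
A set $F\in\cB(w,y)\setminus\cA$ has type $(G,k)$ with $k=k_G+1+t$ for some $t\ge0$, and so $\zeta(F)\ge\sigma/2+t/4$ by \eqref{eq:type}. Note that $k/m\le2p(1+t)$. Take $h:=\Lambda\log(1/p)$ in \eqref{eq:H} and use $e^u\le1+u+u^2e^{|u|}$. For a uniformly random set $F$ of type $(G,k)$ this gives
\[
\E e^{h\zeta(F)}\le\exp\{2p(1+t)\,C_0h^2p^{-1/2}\}\le e^{1+t}.
\]
By Markov's inequality and because $\Lambda\ge8$, the proportion of the sets of this type that lie in $\cB(w,y)$ is at most $e^{1+t}p^{j+2+2t}$. Also, $\binom mk\le(2/p)^t\binom m{k_G+1}$. Summation over $t$ and $G$ proves \eqref{eq:loss}.

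Next, let $z$ and $y'$ be the center and the squared radius of the smallest ball containing the indicator vectors of $\cA$. Clearly $y'\le y+\sigma$. Since $y\notin E$, it follows that $y'<y-\sigma$. The center $z$ is unique and lies in the convex hull of these vectors. So its coordinates outside $I$ have a common value $p''\in[0,2p]$. Choose $J\subseteq[n]\setminus I$ with $|J|=j$ and put $z':=z+\one_J/(2j)$. Then
\[
\|\one_F-z'\|^2-\|\one_F-z\|^2=p''+\frac1{4j}-\frac{|F\cap J|}j\le\sigma-\frac{|F\cap J|}j.
\]
Thus $\cB(z',y)\supseteq\cA$. A set $F$ of type $(G,k_G+1)$ has $\|\one_F-z\|^2\le y'+1$, and so it belongs to $\cB(z',y)$ if it contains $J$. The proportion of the sets of this type that contain $J$ is
\[
\prod_{i=0}^{j-1}\frac{k_G+1-i}{m-i}\ge\frac{p^j}2.
\]
In view of \eqref{eq:loss},
\[
|\cB(z',y)|-|\cB(w,y)|\ge(p^j/2-p^{j+1})N\ge p^{j+1}N.
\]
Finally, $\binom m{k-1}\le3p\binom mk$ for $k\le k_G+1$, whence $|\cB(w,y)|\le|\cA|+p^{j+1}N\le N$. The lemma follows with $\kappa=j+1$.
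\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:most}]
Let $\theta_0:=1$. For $s=0,\dots,q+1$, apply Lemma~\ref{lem:gap} with $\theta_s$ and $\eta/(q+2)$ in place of $\theta$ and $\eta$, and let $\theta_{s+1}$ be the resulting $\theta'$. Take the union of the $q+2$ exceptional sets, the largest $\kappa$, and a $\delta$ small enough for all these applications and for Lemma~\ref{lem:local}.

Let $y$ be outside this union, and let the unit vector $a/x$ attain $M_{n,q}(x)$. Passing to absolute values, we may assume that $a\in[0,\infty)^n$. Then $w:=(\one-a)/2$ satisfies \eqref{eq:local}, and $|\cB(w,y)|=2^nM_{n,q}(x)$. The numbers $|w_i-p|$ take at most $q+1$ values, so they miss one of the $q+2$ disjoint intervals $(\theta_{s+1},\theta_s]$. It remains to use Lemma~\ref{lem:gap} and the inequality $p\ge y/n$.
\end{proof}

\bigskip

We turn to Theorem~\ref{th:exact}. It will be reduced to maximizing the number of $d$-sets $F$ with $v(F)\ge1$ under a bound on $\|v\|$. With the $\ell^1$ norm instead, this would be the fractional Erd\H os matching problem; see \cite{AFHRRS}. We shall compare families by their traces on a small set of indices, as is customary in extremal set theory.

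Let $B_j:=\{u_{j-1}+1,\dots,u_j-1\}$, so that $|B_j|=b_j$ and the positive integers begin with $B_1,u_1,B_2,u_2,\dots,B_d,u_d$. The \emph{generators of level} $j\in[d]$ are the $b_j$ sets
\[
\{u_1,\dots,u_{j-1},i\},\qquad i\in B_j.
\]
Let $\cL$ be the family of all $d$-subsets of $[n]$ containing a generator; it is an initial segment of the lexicographic order. The extremal family will be
\[
\cA_*:=\{F\subseteq[n]\colon|F|<d\}\cup\cL.
\]
Classifying the members of $\cL$ by the lowest level of a generator they contain, one sees that $|\cA_*|$ is the right-hand side of \eqref{eq:exact}.

Continued fractions enter through the identity
\begin{equation}\label{eq:min}
\min_t\big((s-t)^2+\alpha t^2\big)=\frac\alpha{1+\alpha}\,s^2\qquad(\alpha>0).
\end{equation}
For $1\le l\le k\le d$, it gives by backward induction
\begin{equation}\label{eq:form}
[b_l;1,b_{l+1},\dots,1,b_k]=\min_{\tau\colon\tau_l=1}\Big(\sum_{m=l}^kb_m\tau_m^2+\sum_{m=l}^{k-1}(\tau_m-\tau_{m+1})^2\Big).
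\end{equation}
The stationarity equations for the minimizer amount to
\begin{equation}\label{eq:tau}
\tau_m-\tau_{m+1}=\sum_{i=m+1}^kb_i\tau_i\qquad(l\le m<k),
\end{equation}
whence $1=\tau_l>\dots>\tau_k>0$. With this minimizer, define
\begin{equation}\label{eq:z}
z^{l,k}:=\sum_{m=l}^k\tau_m\sum_{i\in B_m}\one_{\{u_l,\dots,u_{m-1},i\}}.
\end{equation}
By \eqref{eq:tau}, this vector equals $\tau_m$ on $B_m$ for $l\le m\le k$, equals $\tau_m-\tau_{m+1}$ at $u_m$ for $l\le m<k$, and vanishes elsewhere. So its nonzero coordinates are at least $\tau_k$, it gives weight exactly $1$ to each set occurring in \eqref{eq:z}, and its squared norm is the number \eqref{eq:form}.

\begin{lemma}\label{lem:lex}
Let $K\ge u_d$, and let $v\in\R^K$ satisfy $v_1\ge\dots\ge v_K\ge0$ and $\|v\|^2<c^+$. Call $G\subseteq[K]$ \emph{heavy} if $v(G)\ge1$. Let $j$ be the lowest level of a generator that is not heavy, with $j:=d+1$ if there is none. Call a heavy set \emph{extra} if it contains no generator of level less than $j$. Then
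\begin{enumerate}
\item[(i)] every extra set has at least $j$ elements;
\item[(ii)] if $j\le d$, there are at most $b_j-1$ extra sets of size $j$, and at most $dK^{2t+2}$ extra sets of size $j+t$ for each $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_l:=[b_l;1,\dots,1,b_d+1]$, so that $c_1=c^+$, $c_d=b_d+1$, and $c_l\le b_l+1$ for all $l$. Put
\[
\sigma_l:=1-v_{u_1}-\dots-v_{u_{l-1}},\qquad V_l:=\sum_{i>u_{l-1}}v_i^2,\qquad W_l:=\sum_{i\ge u_l}v_i^2.
\]
We first check that $\sigma_1,\dots,\sigma_j>0$ and
\begin{equation}\label{eq:VW}
V_l<c_l\sigma_l^2,\qquad W_l<\sigma_l^2\qquad\text{for }l<j.
\end{equation}
One has $\sigma_1=1$ and $V_1<c_1$. Suppose that $l<j$, $\sigma_l>0$, and $V_l<c_l\sigma_l^2$. The generators of level $l$ are heavy, so $v_i\ge\sigma_l$ on $B_l$. Hence $W_l<(c_l-b_l)\sigma_l^2\le\sigma_l^2$, and $\sigma_{l+1}=\sigma_l-v_{u_l}>0$. If $l<d$, then \eqref{eq:min} gives
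\[
v_{u_l}^2+V_{l+1}=W_l<\frac{c_{l+1}}{1+c_{l+1}}\,\sigma_l^2\le v_{u_l}^2+c_{l+1}\sigma_{l+1}^2,
\]
which completes the induction.

Let $G$ be an extra set, and let $l\le j$ be maximal with $\{u_1,\dots,u_{l-1}\}\subseteq G$. Put $R:=G\setminus\{u_1,\dots,u_{l-1}\}$ and $r:=j-l$. Then $v(R)\ge\sigma_l>0$. If $r\ge1$, then $G$ misses $u_l$ and $B_1,\dots,B_l$, so all elements of $R$ exceed $u_l$. We claim that
\begin{equation}\label{eq:R}
|R|\ge\max(1,2r).
\end{equation}
This is clear for $r=0$, and for $r=1$ it follows from $W_l<\sigma_l^2$.

Let $r\ge2$. Put $k:=j-1$, $z:=z^{l,k}$, and $\tau:=\tau_k$. Let $v'$ equal $v/\sigma_l$ at the indices $i>u_{l-1}$ and $0$ elsewhere. Each set in \eqref{eq:z} has $v'$-weight at least $1$, and so $(v'-z)\cdot z\ge0$. By \eqref{eq:form} with $b_k+1$ in place of $b_k$,
\[
c_l\le[b_l;1,\dots,1,b_k+1]\le\|z\|^2+\tau^2.
\]
Together with \eqref{eq:VW}, this gives $\|v'-z\|^2\le\|v'\|^2-\|z\|^2<\tau^2$. By \eqref{eq:tau},
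\[
\sum_{i>u_l}z_i=(1-\tau_{l+1})+(\tau_{l+1}-\tau)=1-\tau.
\]
This sum has at least $4(r-1)+(r-2)=5r-6$ nonzero terms, each at least $\tau$. If $|R|\le2r-1$, then $R$ omits at least $3r-5$ of them, and so
\[
v'(R)<1-(3r-4)\tau+\tau\sqrt{2r-1}\le1.
\]
This contradiction proves \eqref{eq:R}.

Now $|G|=j+t$, where $t=|R|-r-1\ge\max(0,r-1)$. This proves (i) and shows that $|R|=t+r+1\le2t+2$. Since $G$ is determined by $l$ and $R$, the second bound in (ii) follows.

It remains to count the extra sets of size $j\le d$; for them $r\le1$. As $v$ is nonincreasing and some generator of level $j$ is not heavy, at most $b_j-1$ indices $i>u_{j-1}$ have $v_i\ge\sigma_j$. This settles the case $j=1$. Let $j\ge2$ and $u:=u_{j-1}$. An extra set of size $j$ is the union of $\{u_1,\dots,u_{j-2}\}$ and a pair $P\subseteq\{u,u+1,\dots\}$ with $v(P)\ge\sigma_{j-1}$. Any two such pairs intersect, because otherwise $W_{j-1}\ge\sigma_{j-1}^2$. If they all contain $u$, then there are at most $b_j-1$ of them, as just noted. If not, then by monotonicity they include the three pairs in $\{u,u+1,u+2\}$. No other pair meets all three, and $3\le b_j-1$.
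\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Here $y=d-1/c$. Iterating the identity $\frac s{1+s}-\frac t{1+t}=\frac{s-t}{(1+s)(1+t)}$, one gets
\begin{equation}\label{eq:width}
\prod_{j=2}^d(b_j+2)^{-2}\le c^+-c^-\le\prod_{j=2}^d(b_j+1)^{-2}.
\end{equation}
Put $g:=c^+-c\in(0,1]$ and $T:=b_1/g$. Then $C_*d\le T$, $b_j\le T$ for all $j$, and $n\ge T^{C_*}$. Each condition on $n$ used below only requires $n$ to exceed a fixed power of $T$, and so it holds if $C_*$ is large enough.

\emph{Step 1: the lower bound.} Let $z:=z^{1,d}$, so that $\|z\|^2=c^-\le c$ and
\[
\|\one_F-z/c\|^2\le|F|-(2z(F)-1)/c.
\]
This is at most $y$ if $|F|<d$ or $F\in\cL$. Hence $\cB(z/c,y)\supseteq\cA_*$. The vector $\one-2z/c$ takes at most $2d$ values, and so $2^nM_{n,2d}(x)\ge|\cA_*|$ by \eqref{eq:ball}.

Now let $a/x$ be any unit vector attaining $M_n(x)$. After changing signs and permuting, $0\le a_1\le\dots\le a_n$. Put $\cA:=\cB((\one-a)/2,y)$, so that $|\cA|=2^nM_n(x)\ge|\cA_*|$. We shall prove that $\cA=\cA_*$. Let $w_i:=\max(0,(1-a_i)/2)$. Passing from $(\one-a)/2$ to $w$ does not increase the distance to any $\one_F$, so $\cA=\cB(w,y)$ by maximality. Thus, with $\omega:=\|w\|^2$,
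\begin{equation}\label{eq:A}
F\in\cA\iff\sum_{i\in F}(1-2w_i)\le d-\frac1c-\omega.
\end{equation}
Since $\frac12\ge w_1\ge\dots\ge w_n\ge0$, the family $\cA$ is closed under taking subsets, and $\omega<d$.

\emph{Step 2: all sets in $\cA$ have size at most $d$.} Otherwise $w(F)>\frac12$ for some $F$ of size $d+1$, whence $\omega\ge1/(8d)$. Let $I:=\{i\colon w_i>1/(32d^2)\}$, so that $|I|\le2^{10}d^5$. Outside $I$ one has $2w_i\le1/(16d^2)\le\omega/(2d)$. Suppose that $F\in\cA$ and $|F\setminus I|=d-j$ with $j\ge0$. Then \eqref{eq:A} and the inequality $\sum_{i\in F}(1-w_i)^2\le d$ give, respectively,
\begin{equation}\label{eq:core}
\sum_{i\in F\cap I}(1-2w_i)\le j-\frac\omega2\qquad\text{and}\qquad\frac{|F\cap I|}4\le j+\frac1{16}.
\end{equation}
So $j\ne0$ and $|F\cap I|\le4j$. As $\cA$ is closed under taking subsets, $|F\setminus I|<d$ for all $F\in\cA$.

Let $j=1$. By \eqref{eq:core}, every $i\in F\cap I$ has $w_i\ge\omega/4$, and there are at most $16/\omega\le128d$ such indices. If $F\cap I$ has two elements $i,i'$, then $w_i+w_{i'}\ge\frac12$; in that case $\omega\ge\frac18$, and there are at most $128$ such indices. So there are at most $\max(1+128d,129^4)\le129^4d$ possibilities for $F\cap I$. Since $\binom n{d-j}\le(2d/n)^{j-1}\binom n{d-1}$, we get
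\[
|\cA|\le129^4d\binom n{d-1}+\sum_{j=2}^d(|I|+1)^{4j}\binom n{d-j}\le(129^4d+1)\binom n{d-1}.
\]
But $|\cL|\ge b_1\binom{n-b_1}{d-1}\ge\frac12C_*d\binom n{d-1}$. For large $C_*$ this contradicts $|\cA|\ge|\cA_*|$.

\emph{Step 3: the sets of size $d$.} By Step~2, $\cA$ has at least $|\cL|$ sets of size $d$. By \eqref{eq:A}, each of them satisfies $2w(F)\ge1/c+\omega\ge2\sqrt{\omega/c}$. So $\omega>0$, and the vector $v^\circ:=\sqrt{c/\omega}\,w$, of squared norm $c$, gives weight at least $1$ to each of these sets.

Let $K:=\lceil T^5\rceil$ and $\rho:=g/(4c)$. Then $K\ge u_d$ and $K\ge16d^2c^3/g^2$, so that $v_i^\circ\le\sqrt{c/K}\le\rho/d$ for $i>K$. Let $v$ be the restriction of $v^\circ/(1-\rho)$ to $[K]$. Then $\|v\|^2\le c/(1-\rho)^2<c+g=c^+$, and all $d$-sets in $\cA$ belong to
\[
\cH:=\{F\subseteq[n]\colon|F|=d,\ v(F\cap[K])\ge1\}.
\]
Apply Lemma~\ref{lem:lex} to $v$, and suppose that $j\le d$. A set $G\subseteq[K]$ is the trace on $[K]$ of exactly $\binom{n-K}{d-|G|}$ sets of size $d$. The traces containing a generator of level less than $j$ contribute equally to $|\cH|$ and $|\cL|$. The other traces of $\cH$ are extra sets, whereas the other traces of $\cL$ include the $b_j$ generators of level $j$. Hence, by (ii),
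\begin{align*}
|\cL|-|\cH|&\ge\binom{n-K}{d-j}-\sum_{t=1}^{d-j}dK^{2t+2}\binom{n-K}{d-j-t}\\
&\ge\binom{n-K}{d-j}\Big(1-\sum_{t\ge1}(2d^2K^4/n)^t\Big)>0,
\end{align*}
which is impossible. So $j=d+1$, and $\cH=\cL$ by (i). Therefore $\cA=\cA_*$, and \eqref{eq:exact} is proved. By Step~1, also $q_n(x)\le2d$.

\emph{Step 4: the number of values.} If $a_i=a_{i+1}$, then $\cL$ is invariant under the transposition of $i$ and $i+1$. Complete each of the generators
\[
\{u_1,\dots,u_{j-1},u_j-1\}\ \ (j\le d)\qquad\text{and}\qquad\{u_1,\dots,u_j,u_j+2\}\ \ (j<d)
\]
to a $d$-set by indices greater than $u_d$. The first set leaves $\cL$ when $u_j-1$ is replaced by $u_j$, and the second does so when $u_j$ is replaced by $u_j+1$. Hence $a_i<a_{i+1}$ for at least $2d-1$ values of $i$. Also $a_1>0$, since otherwise the index $1$ could be added to a member of $\cL$ not containing it, contrary to Step~2. Thus $a$ takes at least $2d$ nonzero values, and $q_n(x)=2d$.

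Finally, take $b_1=\lceil C_*d\rceil$, $b_2=\dots=b_d=4$, and $c=c^-$. By \eqref{eq:width}, $T\le36^{d-1}b_1$, so the condition on $n$ holds as soon as $n\ge e^{Cd}$. Since $q_n(x)\ge1$ always, \eqref{eq:log} follows.
\end{proof}

\bigskip

For Proposition~\ref{prop:free}, we replace the Berry--Esseen inequality used in \cite{pin} by a bound with a continuity correction. Its derivation, from the beta integral and Stirling's formula, follows a classical method; cf.\ Carter and Pollard \cite{CP}.

\begin{lemma}\label{lem:bin}
Let $k$ and $m$ be integers of the same parity with $2\le k\le m$, and let $z:=(k-1)/\sqrt m$. Then
\begin{equation}\label{eq:bin}
\P(S_m\ge k)\le\G(z)\exp\Big\{\frac1{m-1}+\frac{z^2}{2(m+1)^2}-\frac{m^2z^4}{12(m+1)^3}\Big\}.
\end{equation}
In particular, $\P(S_m\ge k)\le\G(z)$ if $z^2\ge6$.
\end{lemma}

\begin{proof}
Put $N:=m+1$, $s:=(k-1)/N$, and $r:=(m+k)/2=N(1+s)/2$. The beta integral for the binomial tail can be written as
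\[
\P(S_m\ge k)=\frac{2^{-m}\,\Gamma(N)}{\Gamma(r)\Gamma(N-r)}\int_0^1\Big(\frac{1-u}{1+u}\Big)^{(k-1)/2}(1-u^2)^{(m-1)/2}\,du.
\]
The integrand is at most $e^{-(k-1)u-(m-1)u^2/2}$. So the integral is at most
\[
\frac1{\sqrt{m-1}}\int_0^\infty e^{-zt-t^2/2}\,dt=\sqrt{\frac{2\pi}{m-1}}\,e^{z^2/2}\,\G(z).
\]
The remainder in Stirling's formula for $\log\Gamma$ is positive and decreasing. Hence the factor before the integral is at most $\sqrt{N(1-s^2)/(2\pi)}\,e^{-N\psi(s)}$, where
\[
\psi(s):=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)\ge\tfrac{s^2}2+\tfrac{s^4}{12}.
\]
Now \eqref{eq:bin} follows from $\sqrt{N/(m-1)}\le e^{1/(m-1)}$, $1-s^2\le e^{-s^2}$, and $s^2=mz^2/N^2$. If $z^2\ge6$, then $m\ge8$, and $N$ times the exponent in \eqref{eq:bin} is at most $\frac97+\frac1{18}z^2-\frac{16}{243}z^4<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The three intervals are $(\xi,x_n^2]$ for $n=10,11,12$, with $\xi$ as in the following table. If $x^2\in(\xi,x_n^2]$, then $M(x)\ge\pi_n:=(n+1)/2^{n+1}$, by \eqref{eq:series}.
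\[
\begin{array}{c|c|c|c|c|c}
n&\xi&\pi_n&\zeta&\G(\sqrt\zeta)&k_0\\\hline
10&81/11&0.005371\ldots&6.52&<0.005340&17\\
11&25/3&0.002929\ldots&7.60&<0.002920&23\\
12&289/31&0.001586\ldots&8.71&<0.001583&30
\end{array}
\]
For $x^2>\xi$, every nonzero tail $\P(S_m\ge x\sqrt m)$ equals $\P(S_m\ge k)$ for some integer $k$ of the same parity as $m$ with $0<k\le m<k^2/\xi$; in particular, $k>\xi$. For such $k$ and $m$,
\[
\P(S_{m+2}\ge k)-\P(S_m\ge k)=\tfrac14\big(\P(S_m=k-2)-\P(S_m=k)\big)\ge0.
\]
So for each $k>\xi$ it suffices to consider the largest $m<k^2/\xi$ of the same parity as $k$.

If $(k-1)^2\ge\zeta m$, then $\P(S_m\ge k)\le\G(\sqrt\zeta)<\pi_n$ by Lemma~\ref{lem:bin}. This covers all $k\ge k_0$, because $(1-1/k_0)^2\xi\ge\zeta$. For $k<k_0$ it covers all pairs $(m,k)$ except those below. Each pair is followed by an upper bound on $10^5\,\P(S_m\ge k)$.
\[
\begin{array}{l|llll}
n=10&(8,8)\colon391&(26,14)\colon468&&\\\hline
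n=11&(9,9)\colon196&(16,12)\colon210&(19,13)\colon222&(30,16)\colon262\\
&(43,19)\colon271&&&\\\hline
n=12&(10,10)\colon98&(14,12)\colon92&(17,13)\colon118&(20,14)\colon129\\
&(23,15)\colon130&(26,16)\colon125&(34,18)\colon147&(42,20)\colon145\\
&(47,21)\colon155&(67,25)\colon157&(72,26)\colon151&(84,28)\colon152
\end{array}
\]
The last three bounds come from \eqref{eq:bin}, and the others from summing binomial coefficients. Each is less than the corresponding $10^5\pi_n$. Hence $M^=(x)<\pi_n$ whenever $x^2>\xi$.

For $n=13,14,15$, take $(m,k)=(35,19),(39,21),(26,18)$, respectively. Then $k^2/m\ge x_n^2$, and $\P(S_m\ge k)$ exceeds $0.00093$, $0.00053$, $0.00026$, whereas $\pi_n$ is less than $0.00086$, $0.00046$, $0.00025$. So $M^=(x_n)>\pi_n$ in these three cases.
\end{proof}

Theorems~\ref{th:most} and~\ref{th:exact} do not settle the question of \cite{pin} for $M$ itself. At the thresholds they cover, $x^2$ is close to $n$ and $M_n(x)$ is much smaller than $\G(x)\le M^=(x)$. They do show that any reduction to two values, or to any fixed number of values, must in general increase the number of summands. It also remains open whether $\log n$ in \eqref{eq:log} is the true order of $\max_xq_n(x)$.

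{\footnotesize
\begin{thebibliography}{9}

\bibitem{AFHRRS}
N.~Alon, P.~Frankl, H.~Huang, V.~R\"odl, A.~Ruci\'nski, and B.~Sudakov.
Large matchings in uniform hypergraphs and the conjectures of Erd\H os and Samuels.
\emph{J. Combin. Theory Ser. A}, 119:1200--1215, 2012.

\bibitem{BD}
V.~K. Bentkus and D.~Dzindzalieta.
A tight Gaussian bound for weighted sums of Rademacher random variables.
\emph{Bernoulli}, 21:1231--1237, 2015.

\bibitem{CP}
A.~Carter and D.~Pollard.
Tusn\'ady's inequality revisited.
\emph{Ann. Statist.}, 32:2731--2741, 2004.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KK}
N.~Keller and O.~Klein.
Proof of Tomaszewski's conjecture on randomly signed sums.
\emph{Adv. Math.}, 407:108558, 2022.

\bibitem{pin-asymp}
I.~Pinelis.
An asymptotically Gaussian bound on the Rademacher tails.
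\emph{Electron. J. Probab.}, 17(35):1--22, 2012.

\bibitem{pin}
I.~Pinelis.
On the supremum of the tails of normalized sums of independent Rademacher random variables.
\emph{Statist. Probab. Lett.}, 99:131--134, 2015. References in the text are to arXiv:1204.1761.

\bibitem{rogozin}
B.~A. Rogozin.
An estimate for concentration functions.
\emph{Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem{zhubr}
A.~V. Zhubr.
On one extremal problem for $N$-cube. 2012. Cited after \cite{pin}.

\end{thebibliography}
}

\end{document}
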